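\documentclass[11pt]{article}
\usepackage{indentfirst}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{corollary}{\indent Corollary}
\theoremstyle{definition}
\newtheorem{remark}{\indent Remark}

\title{Sharp Limits of a Small-Gain Integrated Guidance and Control Law Against Gently Maneuvering Slower Evaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The three-dimensional integrated guidance and control law of Yan and Hou inverts a matrix that is singular at a lead angle of $90^\circ$, and its small-gain analysis assumes that this angle is never reached. This paper determines how far that assumption can be removed, for the nominal nonlinear model with an axisymmetric airframe that starts trimmed on a collision course. The answer is governed by an explicit threshold $k_0^*$ for the guidance gain $k_0$, strictly below the linear stability limit. Let the pursuer have unit speed, and let the evader have acceleration at most $A$, rate of change of speed at most $A_s$, and speed at most $\sqrt{1-\epsilon^2}$. If $k_0<k_0^*$ and $D=A+A_s\log(2+A_s/\epsilon^2)$ is small, then, outside a terminal range and away from vertical flight, the lead angle stays acute and the worst-case product of range and line-of-sight rate has exact order $D$. The disturbance gain is therefore uniform in the speed ratio for constant-speed evaders, but not when the speed may vary. If $k_0>k_0^*$, a slightly slower evader with constant speed and arbitrarily small acceleration makes the law singular in finite time. For small $A$ and in the same kind of domain, a modified outer loop attains the bound $O(A)$ for all linearly stable gains.

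\medskip
\noindent\textbf{Key words:} Three-dimensional integrated guidance and control; Lead angle; Dynamic inversion; Input-to-state stability; Lower bound.
\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lcl@{}}
$x_1=[\gamma,\alpha,\beta]^T$ &=& roll angle, angle of attack and sideslip angle\\
$x_2=[\omega_x,\omega_y,\omega_z]^T$ &=& body rates\\
$u$ &=& fin deflections\\
$\vartheta,\theta_V,\psi_V$ &=& pitch angle, velocity elevation and velocity azimuth\\
$v,v_E$ &=& pursuer and evader velocities, with $\|v\|=1$\\
$r,e$ &=& range and unit vector along the line of sight (LOS)\\
$\Pi=I-ee^T$ &=& projection onto the plane normal to the LOS\\
$x_0,\zeta$ &=& LOS rate and transverse relative velocity, with $\|\zeta\|=r\|x_0\|$\\
$\sigma,\ y=\cos\sigma=e^Tv$ &=& lead angle and its cosine\\
$a$ &=& pursuer acceleration in the velocity frame\\
$k_0,k_1,k_2$ &=& guidance, attitude and rate gains\\
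$A,A_s,\epsilon$ &=& evader acceleration bound, speed-change bound and speed margin
\end{tabular}

\section{Introduction}
Integrated guidance and control (IGC) computes the fin commands from a single model of the engagement and the airframe, so that stability can be proved for the two together. The lead angle, between the pursuer velocity and the line of sight (LOS), has a special place in such models. Its cosine measures the effect of lateral acceleration on the LOS rate, and a law that inverts the LOS dynamics divides by it.

Several IGC designs treat the lead angle as almost constant \cite{Shima,Hou}. This restriction was lifted in the plane in \cite{YanJi}, and in three dimensions (3D) by Yan and Hou \cite{YanHou}. The law of \cite{YanHou} consists of three nested inversion loops and uses no derivatives of virtual controls. It is analyzed with the small-gain theorem for input-to-state stability (ISS) \cite{Jiang}, under the hypothesis that the lead angle remains acute. The lead angle, however, is a state of the closed loop, and the evader can influence it.

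Other works address the geometry by changing the law or simplifying the vehicle. Barrier Lyapunov functions have been built into IGC laws to enforce a prescribed field of view \cite{Zhang,Li}. For point-mass vehicles, the 3D motion camouflage law of \cite{Reddy} needs no inversion and handles slower constant-speed evaders, with a gain chosen according to the speed ratio. Dorsey and Goel \cite{Dorsey} identify the $90^\circ$ singularity in a point-mass inversion law, assume invertibility, and add a sign switch to select the closing branch. For general control-affine systems, Borisevich \cite{Borisevich} replaces the inverse by a continuation scheme that passes transversal singularities with bounded control.

To our knowledge, no earlier result decides when an inversion law acting through the airframe dynamics keeps itself nonsingular, or how its accuracy depends on the speed margin. Linearization does not settle either question, because at long range the closed-loop poles are the same on every collision course.

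This paper answers both questions for the law of \cite{YanHou}, apart from one borderline value of the gain. There is an explicit threshold $k_0^*$, determined by the characteristic polynomial with \emph{half} of the guidance gain. Below it, gentle maneuvers of a slower evader cannot make the law singular, and the worst case of $r\|x_0\|$ has exact order
\[
A+A_s\log(2+A_s/\epsilon^2)
\]
whenever this quantity is small (Theorems \ref{th:upper} and \ref{th:lower}). For constant-speed evaders, the acute-angle hypothesis thus becomes a conclusion, with constants independent of the speed ratio. For evaders that may brake, no ISS gain is uniform in the speed ratio. Above the threshold, an arbitrarily gentle turn of a slightly slower evader causes a finite escape time, even if the linearization is stable (Theorem \ref{th:singular}). Steering toward the collision course instead of inverting removes both effects (Theorem \ref{th:new}).

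These results concern the nominal model, an axisymmetric airframe, and the response from a trimmed collision course. The upper bounds hold outside a terminal range and away from vertical flight. Their proof rests on an exact identity: along the LOS, the 3D inversion is Newton's iteration for a square root, applied through the lag of the inner loops.

Section \ref{sec:model} puts the closed loop in vector form and derives this identity. Section \ref{sec:main} contains the bounds and the examples, and Section \ref{sec:end} concludes.

\section{Model Derivation}\label{sec:model}
We use the model of \cite{YanHou} with zero airframe uncertainties, constant parameters, and $C_z^\beta=-C_y^\alpha$. The unit of length is chosen so that the pursuer speed is $V=1$. The airframe equations are
\begin{equation}\label{airframe}
\dot x_1=f_1+g_1x_2,\qquad \dot x_2=f_2+g_2u,\qquad \dot\vartheta=\omega_y\sin\gamma+\omega_z\cos\gamma
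\end{equation}
where
\[
f_1=-\begin{bmatrix}0\\ (\ell_P\sin\alpha+\ell_A\alpha)/\cos\beta\\ \ell_P\cos\alpha\sin\beta+\ell_A\beta\end{bmatrix},\quad
g_1=\begin{bmatrix}1&-\tan\vartheta\cos\gamma&\tan\vartheta\sin\gamma\\ -\tan\beta\cos\alpha&\sin\alpha\tan\beta&1\\ \sin\alpha&\cos\alpha&0\end{bmatrix}
\]
In the notation of \cite{YanHou}, $\ell_P=P/(mV)\ge0$ and $\ell_A=qSC_y^\alpha/(mV)>0$. We put $\ell=\ell_P+\ell_A$. The function $f_2(x_1,x_2)$ is smooth and vanishes at the origin, and $g_2$ is constant and invertible. Both are canceled by the law. The kinematics are
\begin{equation}\label{kin}
\dot v=Ba,\qquad a=\Lambda\begin{bmatrix}\alpha\\ \beta\end{bmatrix},\qquad r\dot e=\zeta=\Pi(v_E-v),\qquad \dot r=e^T(v_E-v)
\end{equation}
Here $\Lambda=\mathrm{diag}(\ell,-\ell)$, and the columns of $B$ are the two lateral unit vectors of the velocity frame, $\partial v/\partial\theta_V$ and $-(\cos\theta_V)^{-1}\partial v/\partial\psi_V$.

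Let the columns of $E$ be an orthonormal basis of the plane normal to $e$. The LOS rate, input matrix and disturbance of \cite{YanHou} are then $x_0=E^T\dot e$, $g_0=-E^TB\Lambda/r$ and $d_0=E^T\dot v_E$. Since $|\det(E^TB)|=|y|$, the matrix $g_0$ is singular exactly at $\sigma=90^\circ$. The IGC law of \cite[Theorem 3]{YanHou} is
\begin{subequations}\label{law}
\begin{gather}
x_1^{\#*}=-\kappa g_0^{-1}x_0,\qquad \kappa=k_0-2\dot r/r\label{outer}\\
x_1^*=\begin{bmatrix}0\\ x_1^{\#*}\end{bmatrix},\quad x_2^*=g_1^{-1}\big(-f_1-k_1(x_1-x_1^*)\big),\quad u=g_2^{-1}\big(-f_2-k_2(x_2-x_2^*)\big)\label{inner}
\end{gather}
\end{subequations}
where $k_i>0$ stands for their $K_i+1/(2\delta_i^2)$. The law does not depend on the choice of $E$.

For $A>0$, $0\le A_s\le A$ and $0<\epsilon\le1/2$, let $\mathcal E(A,A_s,\epsilon)$ be the class of evaders with Lipschitz velocity such that
\[
\|\dot v_E\|\le A,\qquad \Big|\frac{d}{dt}\|v_E\|\Big|\le A_s,\qquad \|v_E\|^2\le1-\epsilon^2
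\]
and define
\begin{equation}\label{D}
D_s=A_s\log(2+A_s/\epsilon^2),\qquad D=A+D_s
\end{equation}
Every engagement starts on a \emph{trimmed collision course}, meaning $x_0=0$, $x_1=x_2=0$ and $y>0$. The \emph{flight domain} is given by $r\ge r_m$ and $|\vartheta|,|\theta_V|\le\bar\theta$, for a fixed $\bar\theta<\pi/2$. It places no restriction on the lead angle. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the gains, the airframe and $\bar\theta$.

We now eliminate the inner loops. From (\ref{inner}) we have $\dot x_2=-k_2(x_2-x_2^*)$ and $g_1(x_2-x_2^*)=\dot x_1+k_1(x_1-x_1^*)$. Hence
\[
\ddot x_1+k_2\dot x_1+k_1k_2(x_1-x_1^*)=\dot f_1+\dot g_1x_2
\]
Let $X=(x_1,x_2)$ be small. Then $g_1^{-1}$ is bounded in the flight domain, because $\det g_1=-1$ at $\alpha=\beta=0$. The first component of the right-hand side is $O(\|X\|^2)$. The last two rows of $f_1$ and $g_1$ depend only on $(\alpha,\beta)$, so the other two components equal $(-\ell I+O(\|X\|))[\dot\alpha,\dot\beta]^T$. With
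\[
p_2=k_2+\ell,\qquad p_1=k_1k_2
\]
we obtain
\begin{equation}\label{lag}
\ddot a+(p_2I+N)\dot a+p_1a=p_1\kappa B^Tn,\qquad \|N\|+\|\dot B\|\le C\|X\|
\end{equation}
By (\ref{outer}), $n$ is the unique vector with $v^Tn=0$ and $\Pi n=\zeta$.

Put $W=\|a\|+\|\dot a\|$, and let $\bar W$ be its supremum on an interval $[0,T]$. The roll equation $\ddot\gamma+k_2\dot\gamma+p_1\gamma=O(\|X\|^2)$ is stable and starts at rest. As $x_2=g_1^{-1}(\dot x_1-f_1)$, it follows that
\begin{equation}\label{XW}
\sup_{[0,T]}\|X\|\le C\bar W/\ell
\end{equation}
provided $\|X\|$ stays below a small constant on $[0,T]$.

Finally, for $y>0$ define
\begin{equation}\label{rho}
\rho=\sqrt{1-\|v_E\|^2+(e^Tv_E)^2+\|\zeta\|^2}\ \ge\epsilon,\qquad F=\frac{\rho^2}{y}
\end{equation}
Taking squared norms in $\Pi v_E=\Pi v+\zeta$ gives the first identity below, and $n=\zeta-(v^T\zeta/y)e$ then gives the second:
\begin{equation}\label{newton}
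2v^T\zeta=y^2-\rho^2,\qquad n=\zeta+\tfrac12(F-y)e,\qquad \|n\|\le\tfrac12(F+y)
\end{equation}
The inequality follows from $\|\zeta\|^2\le\rho^2=Fy$. The component $e^Tn=\frac12(\rho^2/y-y)$ is Newton's correction for the equation $y^2=\rho^2$. It is a linear feedback of gain one half plus a positive term.

\section{Integrated Guidance and Control Law Analysis}\label{sec:main}
We first identify the gains for which the half-gain loop has a positive impulse response. Positivity is then used to bound the lead angle and the LOS rate. Examples show that neither the bound nor the threshold can be improved, and the last subsection modifies the law.

\subsection{Concepts and Preliminaries}
Let $p_0=k_0p_1/2$, and consider the half-gain and full-gain polynomials
\[
p(s)=s^3+p_2s^2+p_1s+p_0,\qquad p(s)+p_0
\]
The second governs the long-range linearization, as Eq. (\ref{z}) below shows. It is Hurwitz exactly when $k_0<p_2$, and we call such gains linearly stable. Define
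\begin{equation}\label{threshold}
\mu=\frac{p_2-\sqrt{\max\{p_2^2-3p_1,\,0\}}}{3},\qquad k_0^*=\frac{2\mu(\mu^2-p_2\mu+p_1)}{p_1}
\end{equation}
Let $G$, $h$ and $\chi$ be the impulse responses of
\[
\frac{p_0}{s^2+p_2s+p_1},\qquad \frac{p_0}{p(s)},\qquad \frac{s^2+p_2s+p_1}{p(s)}
\]
and let $j(t)=te^{-\mu t}$. We write $(G*F)(t)=\int_0^\infty G(s)F(t-s)\,ds$.

\begin{lemma}\label{lem:roots}
We have $0<k_0^*<p_2$, and the roots of $s^2+p_2s+p_1$ have real parts less than $-\mu$. If $k_0<k_0^*$, then $p$ has a simple root $-\lambda\in(-\mu,0)$, and its other roots have real parts less than $-\mu$. If $k_0>k_0^*$, the rightmost roots of $p$ are a nonreal pair.
\end{lemma}
\begin{proof}
Put $\phi(x)=x(x^2-p_2x+p_1)$, so that $p(-x)=p_0-\phi(x)$ and $k_0^*=2\phi(\mu)/p_1$. We have $0<\mu\le p_2/3$, $\phi'>0$ on $(-\infty,\mu)$, and $\phi\le\phi(\mu)$ on $(-\infty,p_2/3]$. Thus $0<k_0^*<2\mu<p_2$. Since $\phi>0$ on $(0,\mu]$, the quadratic has no root in $[-\mu,\infty)$. If its roots are nonreal, their real part is $-p_2/2<-\mu$.

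If $p_0<\phi(\mu)$, the equation $\phi(x)=p_0$ has exactly one solution $\lambda\le\mu$, which is simple and lies in $(0,\mu)$. Any nonreal roots of $p$ have real part $-(p_2-\lambda)/2<-\mu$. If $p_0>\phi(\mu)$, every real root of $p$ is less than $-p_2/3$. The roots sum to $-p_2$, so two of them are nonreal and have real part greater than $-p_2/3$.
\end{proof}

Positivity of third-order impulse responses is a classical subject; see \cite{Lin}. We need a version that survives perturbation. For $\theta\ge0$, let $h_\theta$ and $\chi_\theta$ be the impulse responses from the inputs $F$ and $R$ to $y$ in the linear system
\begin{equation}\label{comparison}
\dot y=G*(F-y)-\theta\, j*(F+y)+R
\end{equation}
Then $h_0=h$ and $\chi_0=\chi$.

\begin{lemma}\label{lem:kernels}
Let $k_0<k_0^*$. For all sufficiently small $\theta\ge0$, system (\ref{comparison}) is exponentially stable, and there is $\lambda_\theta>0$ such that, for $t>0$,
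\begin{equation}\label{kernels}
c\le\frac{h_\theta(t)e^{\lambda_\theta t}}{\min\{t^2,1\}}\le C,\qquad c\le\chi_\theta(t)e^{\lambda_\theta t}\le C
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:roots}, $H=e^{\lambda t}h$ solves $\ddot H+b_1\dot H+b_0H=p_0$ with $b_0,b_1>0$ and zero initial data. The energy $\dot H^2+b_0(H-p_0/b_0)^2$ is strictly decreasing, so $H>0$ for $t>0$. Also $H\sim p_0t^2/2$ at zero and $H\to p_0/b_0$ at infinity. Since $\chi(t)=\int_t^\infty h$, the claim holds for $\theta=0$.

System (\ref{comparison}) has a five-dimensional realization that depends continuously on $\theta$. At $\theta=0$ its eigenvalues are the roots of $p$ and $-\mu$, the latter twice. For small $\theta$, the rightmost eigenvalue $-\lambda_\theta$ therefore remains negative, simple and separated from the others, and its residues in both transfer functions remain positive. This proves (\ref{kernels}) for $t\ge T_0$, with $T_0$ independent of $\theta$. On $[0,T_0]$ the kernels converge in $C^2$ as $\theta\to0$, and $h_\theta(0)=\dot h_\theta(0)=0$. This proves (\ref{kernels}) there as well.
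\end{proof}

\subsection{Estimates for the Lead Angle}\label{sec:lead}
Consider an evader in $\mathcal E(A,A_s,\epsilon)$ and a solution on $[0,T]$ with $y>0$ and
\begin{equation}\label{small}
\|N\|+\|\dot B\|+W+1/r\le\eta
\end{equation}
Here $\eta$ is a sufficiently small constant. The constants in this subsection, and the required smallness of $\eta$, depend only on $k_0,p_1,p_2$. We extend the signals to $t<0$ by their initial values. Thus $y=F=\rho$, $n=\zeta=0$ and $a=0$ for $t\le0$.

\begin{lemma}\label{lem:scalar}
For any positive gains,
\begin{equation}\label{green}
W(t)\le C\int_0^\infty e^{-\mu s}\|n(t-s)\|\,ds,\qquad e^T\dot v=2G*(e^Tn)+\Delta,\qquad |\Delta|\le C\eta\, j*\|n\|
\end{equation}
Consequently,
\begin{equation}\label{y}
\dot y=G*(F-y)-\frac{y(F-y)}{2r}+\Delta
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:roots}, the transition matrix of (\ref{lag}) with $N=0$ decays at a rate $\mu'>\mu$. By Gronwall's inequality, including $N$ changes it over a time $s$ by at most $Ce^{-\mu's}(e^{C\eta s}-1)\le C\eta j(s)$. This gives the bound on $W$. It also shows that the Green's matrix $\Gamma$ of (\ref{lag}) satisfies $\|\Gamma(t,s)-G(t-s)I/p_0\|\le C\eta j(t-s)$. Now
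\[
e(t)^T\dot v(t)=\int_0^t p_1\kappa(s)\,e(t)^TB(t)\,\Gamma(t,s)B(s)^Tn(s)\,ds
\]
Replace $\Gamma$ by $GI/p_0$, $\kappa$ by $k_0$, and $e(t)^TB(t)$ by $e(s)^TB(s)$. Since $|G|\le Cj$, $s|G(s)|\le Cj(s)$, $|\kappa-k_0|\le4\eta$ and $\|\dot e\|\le2\eta$, each replacement costs at most $C\eta\, j*\|n\|$. As $BB^Tn=n$, we obtain (\ref{green}). Eq. (\ref{y}) follows from $\dot y=e^T\dot v+v^T\zeta/r$ and (\ref{newton}).
\end{proof}

\begin{lemma}\label{lem:positive}
Let $k_0<k_0^*$. For all $t\le T$,
\begin{equation}\label{harnack}
y(t)\ge c\max_{[t-1,t]}y+c\int_0^1s^2F(t-s)\,ds
\end{equation}
In particular,
\begin{equation}\label{yrho}
y(t)^2\ge c\int_0^1s^2\rho(t-s)^2ds\ge c\epsilon^2
\end{equation}
\end{lemma}
\begin{proof}
Multiplying (\ref{lag}) by $e^TB$ gives
\[
\tfrac12p_1\kappa(F-y)=e^TB\big(\ddot a+(p_2I+N)\dot a+p_1a\big)
\]
Integrate this, treating the term in $\ddot a$ by parts. With (\ref{small}), $F>0$ and $y\le1$, we get $\int_{t-1}^tF\le C$.

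Fix $\theta>0$ as in Lemma \ref{lem:kernels}. For small $\eta$, Eqs. (\ref{newton}) and (\ref{green}) show that
\[
R_+=\Delta+\theta\, j*(F+y)+\frac{y^2}{2r}\ge0
\]
Eq. (\ref{y}) is (\ref{comparison}) with $R=R_+-yF/(2r)$. All signals are bounded on $(-\infty,T]$, so
\[
y=Y-\chi_\theta*\frac{yF}{2r},\qquad Y=h_\theta*F+\chi_\theta*R_+
\]
Thus $y\le Y$. By (\ref{kernels}), increasing the argument of either kernel by at most one reduces its value by at most a constant factor. Hence $Y(t-s)\le CY(t)$ for $0\le s\le1$. Also $\chi_\theta\le Ch_\theta$ on $[1,\infty)$. Splitting the convolution at $s=1$, we find
\[
\Big(\chi_\theta*\frac{yF}{2r}\Big)(t)\le C\eta\,Y(t)\int_{t-1}^tF+C\eta\,(h_\theta*F)(t)\le C\eta\,Y(t)
\]
Therefore $Y/2\le y\le Y$ for small $\eta$, and (\ref{harnack}) follows. Inserting $F(t-s)\ge c\rho(t-s)^2/y(t)$ into (\ref{harnack}) gives (\ref{yrho}).
\end{proof}

The next lemma bounds the response of the airframe. It is where the logarithm enters.

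\begin{lemma}\label{lem:track}
Let $k_0<k_0^*$, and suppose that for some $L_0>0$ and all $s,t\le T$,
\begin{equation}\label{modulus}
\|\zeta(t)\|\le L_0,\qquad |\rho(t)-\rho(s)|\le L_0|t-s|+\sqrt{2A_s|t-s|}
\end{equation}
Then $\bar W\le CL$, where $L=L_0+\sqrt{D_s}$.
\end{lemma}
\begin{proof}
By (\ref{modulus}), $|\rho(t)-\rho(t-s)|\le2L\max\{\sqrt s,s\}$. In particular, $\rho(t-s)\ge\rho(t)/2$ for $s\le\min\{1,\rho(t)^2/(16L^2)\}$. Then (\ref{yrho}) gives
\begin{equation}\label{ylow}
y\ge c\rho\min\{1,\rho/L\}^3
\end{equation}

\emph{Step 1: small values of $\rho$.} Let $J\subset(-\infty,T]$ be a unit interval on which $\rho<L$ somewhere, so that $\rho\le3L$ on $J$. We claim that
\begin{equation}\label{mass}
M:=\int_JF\le CL
\end{equation}
Let $t_1\in J$ divide this integral into equal halves, and put $y_1=y(t_1)$ and $\rho_1=\rho(t_1)$. For $s\ge0$ with $t_1+s\in J$, Eq. (\ref{harnack}) gives $y(t_1+s)\ge c(y_1+Ms^2)$. With (\ref{modulus}), the second half of the integral yields
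\[
M\le C\int_0^1\frac{\rho_1^2+L^2s^2+A_ss}{y_1+Ms^2}\,ds\le C\left(\frac{\rho_1^2}{\sqrt{y_1M}}+\frac{L^2}{M}+\frac{A_s}{M}\log\Big(1+\frac M{y_1}\Big)\right)
\]
By (\ref{ylow}), $\rho_1^2/\sqrt{y_1}\le CL^{3/2}$. If $A_s>0$, then $y_1\ge c\epsilon$ gives
\[
A_s\log\Big(1+\frac M{y_1}\Big)\le A_s\log\Big(1+\frac{\sqrt{A_s}}{y_1}\Big)+A_s\log\Big(1+\frac M{\sqrt{A_s}}\Big)\le C(L^2+LM)
\]
Thus $M^2\le C(L^{3/2}M^{1/2}+L^2+LM)$, which proves (\ref{mass}).

\emph{Step 2: reduction to one quantity.} Define
\[
Q=\max\Big\{\sup_{t\le T}(y-\rho),\ \sup_{t\le T,\ \rho(t)\ge L}(F-\rho)\Big\}\ge0
\]
where an empty supremum is omitted. The maximum is attained, since the signals are continuous and are constant for $t\le0$. Let $\psi(\rho)=\rho Q/(\rho+Q)$. This function is $1$-Lipschitz and at most $Q$. From $Fy=\rho^2$ we have $\rho-F\le\psi(\rho)$ everywhere, and $\rho-y\le\psi(\rho)$ where $\rho\ge L$. Hence $|F-y|\le2Q$ where $\rho\ge L$, and $|F-y|\le F+L+Q$ elsewhere.

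By (\ref{mass}) and (\ref{newton}), the integrals of $|F-y|$ and $\|n\|$ over any unit interval are at most $C(Q+L)$. Lemma \ref{lem:scalar} and $|\dot y|\le\|a\|+\|\zeta\|/r$ then give
\begin{equation}\label{WQ}
W+|\dot y|\le C(Q+L)
\end{equation}
Solving (\ref{y}) gives $y=h*F+\chi*\big(\Delta-y(F-y)/(2r)\big)$. Since $\int_0^\infty h=1$, we have $h*\rho=\rho+O(L)$, and so
\begin{equation}\label{average}
y-\rho=h*(F-\rho)+O(L+\eta Q)
\end{equation}
By (\ref{WQ}), it remains to prove $Q\le CL$.

\emph{Step 3: contraction.} We may assume that $Q/L$ exceeds a large constant. Let $Q$ be attained at time $t$. Either $y(t)-\rho(t)=Q$, or $\rho(t)\ge L$ and $F(t)=\rho(t)+Q$. In the second case, (\ref{ylow}) gives
\[
\rho(t)-y(t)=\psi(\rho(t))=Q\,y(t)/\rho(t)\ge cQ
\]
In both cases $|y(t)-\rho(t)|\ge cQ$. Over a time $\tau\le1$, the difference $y-\rho$ changes by at most $CQ\tau+2L$. It therefore keeps its sign on $[t-\tau,t]$ for a small constant $\tau$. On that interval $F-\rho$ has the opposite sign.

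Put $c_\tau=\int_0^\tau h>0$. In the first case, $F-\rho$ is nonpositive on $[t-\tau,t]$ and is at most $Q$ where $\rho\ge L$. The set where $\rho<L$ contributes at most $CL$ to $h*F$, by (\ref{mass}). So
\[
\big(h*(F-\rho)\big)(t)\le(1-c_\tau)Q+CL
\]
In the second case,
\[
\big(h*(\rho-F)\big)(t)\le\int_\tau^\infty h(s)\psi(\rho(t-s))\,ds\le(1-c_\tau)\psi(\rho(t))+CL
\]
In both cases, (\ref{average}) gives $c_\tau|y(t)-\rho(t)|\le C(L+\eta Q)$. Hence $Q\le C(L+\eta Q)$, and $Q\le CL$ for small $\eta$.
\end{proof}

\subsection{Upper Bound on the LOS Rate}\label{sec:upper}
Let $k_0<k_0^*$ and $r_m\ge r_0:=2/\eta$. Choose $\eta_1>0$ so small that $\|X\|\le\eta_1$ implies (\ref{lag}), (\ref{XW}) and (\ref{small}) in the flight domain. Consider an interval $[0,T]$ on which the solution lies in the flight domain with $y>0$ and $\|X\|\le\eta_1$. Let $\bar N\le\eta$ be the supremum of $\|N\|+\|\dot B\|$ on this interval.

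Transport the basis $E$ by $\dot E=-e\dot e^TE$, which keeps it orthonormal and normal to $e$. Set $z_0=E^T\zeta$, $z_1=E^TBa$, $z_2=E^TB\dot a$ and $z=(z_0,z_1,z_2)$. We have $\zeta=v_E-v-\dot re$, $E^Tn=z_0$ and $\|\dot E\|\le\eta\|z_0\|$. Eqs. (\ref{kin}) and (\ref{lag}) therefore give
\begin{equation}\label{z}
\begin{aligned}
\dot z_0&=-z_1+E^T\dot v_E-(\dot r/r)z_0\\
\dot z_1&=z_2+O(\eta\|z\|+\bar N\bar W)\\
\dot z_2&=k_0p_1z_0-p_1z_1-p_2z_2+O(\eta\|z\|+\bar N\bar W)
\end{aligned}
\end{equation}
Each channel of the constant linear part has characteristic polynomial $p(s)+p_0$, which is Hurwitz by Lemma \ref{lem:roots}. Since $z(0)=0$, for small $\eta$ we get
\begin{equation}\label{zbound}
\|z\|+\|\dot z_0\|\le C(A+\bar N\bar W)
\end{equation}

By (\ref{rho}), $\rho$ is the norm of the vector $(\sqrt{1-\|v_E\|^2},\,e^Tv_E,\,z_0)$. Over a time $s$, the first entry changes by at most $\sqrt{2A_ss}$. The derivative of the second entry is at most $A+\eta\|z_0\|$ in absolute value. Hence (\ref{modulus}) holds with $L_0=C(A+\bar N\bar W)$. Lemma \ref{lem:track} gives $\bar W\le C(A+\eta\bar W+\sqrt{D_s})$, and so
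\begin{equation}\label{Wbound}
\bar W\le C\big(A+\sqrt{D_s}\big)
\end{equation}
Eqs. (\ref{XW}) and (\ref{lag}) give $\|X\|+\bar N\le C\bar W$. For $D\le1$, Eq. (\ref{zbound}) then yields $\|\zeta\|\le C(A+\bar W^2)\le CD$.

If $D$ is small enough, these bounds give $\|X\|\le\eta_1/2$, while (\ref{yrho}) gives $y\ge c\epsilon$. The constants do not depend on $T$. By continuation, the solution exists and satisfies the bounds for as long as it stays in the flight domain. We have proved the following result.

\begin{theorem}\label{th:upper}
Consider the nominal axisymmetric model (\ref{airframe})--(\ref{kin}) under the law (\ref{law}) with $k_0<k_0^*$. There are $D_0\in(0,1/4]$, $r_0\ge1$ and $c,C>0$, depending only on the gains, the airframe and $\bar\theta$, with the following property. Let $r_m\ge r_0$ and $D\le D_0$. For every evader in $\mathcal E(A,A_s,\epsilon)$ and every initial trimmed collision course, the solution exists as long as it stays in the flight domain, $g_0$ and $g_1$ remain invertible, and
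\[
\cos\sigma\ge c\epsilon,\qquad r\|x_0\|\le CD,\qquad \|x_1\|+\|x_2\|\le C\big(A+\sqrt{D_s}\big)
\]
\end{theorem}

For constant-speed evaders $D=A$, and the last two bounds do not involve the speed ratio. In this case, raising the gains makes both the LOS rate and the terminal range as small as desired.

\begin{corollary}\label{cor}
Suppose $k_0<k_0^*$ when (\ref{threshold}) is evaluated with $p_2=k_2$. There are $A_0,C>0$ such that, for each $r_m>0$ and all sufficiently large $K$, the law with gains $Kk_0,Kk_1,Kk_2$ has the following property. From a trimmed collision course, against every constant-speed slower evader with acceleration at most $A\le A_0$, the lead angle stays acute and $r\|x_0\|\le CA/K$ as long as the solution stays in the flight domain.
\end{corollary}
\begin{proof}
Multiply time and lengths by $K$, and divide $x_2$ by $K$. The gains become $k_i$, the parameters $\ell_P,\ell_A,A$ are divided by $K$, and $r_m$ becomes $Kr_m$. In (\ref{lag}), take $p_2=k_2$ and include $(\ell/K)I$ in $N$. For small $\|X\|$ and large $K$, condition (\ref{small}) still holds. This is all that Section \ref{sec:lead} and Eqs. (\ref{z})--(\ref{Wbound}) require of $N$. Hence $\bar W\le CA/K$, $\|\zeta\|\le C(A/K+\eta\bar W)\le CA/K$, and $y\ge c\epsilon$. Eq. (\ref{XW}) holds with $\ell/K$ in place of $\ell$ and a constant independent of $K$. It gives $\|X\|\le CA/\ell$, which closes the continuation argument when $A_0$ is small.
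\end{proof}

\subsection{Lower Bound on the LOS Rate}
Keep the assumptions of Theorem \ref{th:upper} with $r_m=r_0$, and fix any $r(0)\ge r_0+2$. We use two engagements in the horizontal plane. There $\vartheta=\theta_V=\gamma=\alpha=\omega_x=\omega_z=0$ is preserved by the closed loop, so the solution stays in the flight domain on $[0,1]$. Let $Z\le2$ be the largest value of $\|\zeta\|$ on $[0,1]$ in either engagement.

In the first, an evader of speed $1/2$ starts head-on and flies a circle with acceleration $A$. Eqs. (\ref{zbound}) and (\ref{Wbound}) with $A_s=0$ give $\|z_0(t)\|+\|a(t)\|\le CAt$. The vector $E^T\dot v_E$ has norm $A$ at $t=0$ and changes by $O(At)$. The first line of (\ref{z}) gives $\|z_0(t)\|\ge At-CAt^2$, and hence
\begin{equation}\label{ZA}
Z\ge cA
\end{equation}
If $A_s<\epsilon^2$, then $D\le CA$, and $Z\ge cD$ follows from this engagement alone. Assume now that $A_s\ge\epsilon^2$.

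In the second engagement, the evader flies a straight line perpendicular to the initial LOS and brakes according to
\[
\|v_E(t)\|^2=1-\epsilon^2-A_s\min\{t,1\}
\]
Its speed exceeds $1/2$, so its acceleration is at most $A_s$ and it belongs to $\mathcal E(A,A_s,\epsilon)$. We have $y(0)=\epsilon$, and $\rho(t)^2\ge A_st$ on $[0,1]$.

Put $M=\int_0^{1/2}F>0$. Since $|G(s)|+j(s)\le Cs$, Eqs. (\ref{y}), (\ref{green}) and (\ref{newton}) give
\[
\dot y(t)\le y(t)+C\int_0^t(t-s)\big(F(s)+y(s)\big)\,ds
\]
By Gronwall's inequality, $y(t)\le C(\epsilon+Mt^2)$ on $[0,1/2]$. Therefore
\[
M\ge c\int_0^{1/2}\frac{A_st}{\epsilon+Mt^2}\,dt\ge\frac{cA_s}{M}\log\Big(1+\frac M{4\epsilon}\Big)
\]
With $x=M/\sqrt{A_s}$ and $K=\sqrt{A_s}/\epsilon\ge1$, this reads $x^2\ge c\log(1+Kx/4)$. It implies first that $x\ge c$, and then that $x^2\ge c\log(2+K^2)$. Thus $M^2\ge cD_s$. By (\ref{harnack}), $y(1)\ge cM$, and so $y(1)^2\ge cD_s$.

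This overshoot of $y$ forces a large LOS rate. Since $e(0)^Tv_E=0$ and $\|\dot e\|\le Z$, we have $|e^Tv_E|\le Z$ on $[0,1]$. Hence $\rho(1)^2\le2A_s+2Z^2$, and (\ref{newton}) gives
\[
cD_s\le y(1)^2\le\rho(1)^2+2Z\le2A_s+6Z
\]
Together with (\ref{ZA}) and $A_s\le A$, this gives $Z\ge cD$.

\begin{theorem}\label{th:lower}
Under the assumptions of Theorem \ref{th:upper}, for all $A,A_s,\epsilon$ with $D\le D_0$ and every initial range $r(0)\ge r_0+2$, there are an evader in $\mathcal E(A,A_s,\epsilon)$ and an initial trimmed collision course such that
\[
\max_{0\le t\le1}r(t)\|x_0(t)\|\ge c\left(A+A_s\log\Big(2+\frac{A_s}{\epsilon^2}\Big)\right)
\]
\end{theorem}

\begin{remark}
Fix $r(0)=r_0+2$, let $A=A_s\to0$, and choose $\epsilon$ so that $D=D_0$. This $\epsilon$ is exponentially small in $1/A$. In the resulting engagements the initial errors vanish, $g_0$ and $g_1$ stay invertible, and $d_0$ tends uniformly to zero. Yet the peak LOS rate stays above $cD_0/(r_0+4)$. Invertibility alone therefore cannot give an ISS gain that depends only on the gains, the airframe and the range bounds.
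\end{remark}

\subsection{Gains Above the Threshold}
Let $k_0>k_0^*$, and fix $A>0$ and $r_m>0$. Constants in this subsection may depend on $r_m$. We again work in the horizontal plane. Let $w_r$ and $w$ be the radial and transverse components of $v_E$, and let $\xi=\pi/2-\sigma$, with $\sigma$ now signed. Let $b$ be the turn rate of the pursuer in the direction of decreasing $\sigma$, so that $|b|=\ell|\beta|$. For $0<\xi<\pi$ and $|\beta|<\pi/2$, the closed loop is exactly
\begin{equation}\label{planar}
\begin{gathered}
\dot\xi=b+\frac{w-\cos\xi}{r},\qquad \dot r=w_r-\sin\xi\\
\ddot b+(p_2+N)\dot b+p_1b=p_1\kappa\Big(\frac{1-w}{\sin\xi}-\tan\frac\xi2\Big),\qquad N=-\ell_P(1-\cos\beta)
\end{gathered}
\end{equation}

\emph{Step 1: a limiting trajectory.} The function $\chi$ solves $p(d/dt)\chi=0$ with $(\chi,\dot\chi,\ddot\chi)(0)=(1,0,0)$. Its transform has no pole-zero cancellation, so $\chi$ changes sign by Lemma \ref{lem:roots}. Let $t_1$ be the first sign change. This zero has odd multiplicity and multiplicity at most two, so $\dot\chi(t_1)<0$. Choose $\tau\in(0,t_1)$ with $\dot\chi<0$ on $[t_1-\tau,t_1+\tau]$. Extend $\chi$ by $1$ to negative times, which gives a $C^2$ function. For $t\ge0$ set
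\[
f(t)=\max\{1-t/\tau,0\}^2,\qquad U(t)=-\int_0^\tau\chi(t-s)\dot f(s)\,ds
\]
Then $p(d/dt)U=p_0f$ and $(U,\dot U,\ddot U)(0)=(1,0,0)$. Since $U$ is an average of shifts of $\chi$, it is positive on $[0,t_1]$, has negative derivative on $[t_1,t_1+\tau]$, and is negative at $t_1+\tau$. It therefore has a first zero $t_2$, and $\dot U(t_2)=-m$ for some $m>0$.

\emph{Step 2: the evader.} For small $\delta>0$, put
\[
w_r=-\delta\sqrt{fU},\qquad w=\sqrt{1-\delta^4-w_r^2}
\]
This evader has the constant speed $\sqrt{1-\delta^4}$. It turns until its velocity is perpendicular to the LOS at time $\tau$, and then keeps it so. We have
\[
\delta^4\le2(1-w)=\delta^2fU+O(\delta^4)
\]
Start on the trimmed collision course, where $\xi(0)=\delta+O(\delta^3)$, with any $r(0)\ge r_m+2t_2+2$. Set $\tilde\xi=\xi/\delta$ and $\tilde b=b/\delta$. On compact sets with $\tilde\xi>0$, system (\ref{planar}) is an $O(\delta)$ perturbation of
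\[
\dot{\tilde\xi}=\tilde b,\qquad p(d/dt)\tilde\xi=p_0fU/\tilde\xi
\]
whose solution is $U$. Hence $(\tilde\xi,\tilde b,\dot{\tilde b})\to(U,\dot U,\ddot U)$ uniformly on $[0,t_3]$ as $\delta\to0$, for each $t_3<t_2$.

\emph{Step 3: the singularity is reached.} Choose $t_3\in(\tau,t_2)$ so that $d=U(t_3)$ is small and $|\dot U(t_3)+m|<m/4$. Then take $\delta$ small. After $t_3$, as long as $\tilde\xi>0$ and $|\tilde b+m|\le m/2$, Eq. (\ref{planar}) gives
\[
-2m\le\dot{\tilde\xi}\le-\frac m4,\qquad \ddot{\tilde b}+(p_2+N)\dot{\tilde b}=\Theta+O(1),\qquad \frac{c\delta^2}{\tilde\xi}\le\Theta\le\frac{C\delta^2}{\tilde\xi}
\]
where $\Theta$ is the term containing $1-w$, and the constants are independent of $d$ and $\delta$. This phase lasts at most $Cd$, and $|\dot{\tilde b}|\le C+C\delta^2\log(2d/\tilde\xi)$ during it. The logarithm is integrable at zero, so $\tilde b$ changes by at most $Cd$. For small $d$, the condition on $\tilde b$ persists, and $\xi\to0$ at a finite time $t_*\le t_2+1$.

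Since $\dot{\tilde\xi}$ is bounded, $\int^{t_*}\Theta\,dt=\infty$. Hence $\dot b\to+\infty$, and $|\omega_y|\to\infty$ by (\ref{airframe}). Throughout, $\beta=O(\delta)$. The function $\sqrt{fU}$ is Lipschitz, so
\[
\|\dot v_E\|\le|\dot w_r|+|\dot w|+|w-\cos\xi|/r=O(\delta)
\]
which is at most $A$ for small $\delta$.

\emph{Step 4: a head-on start.} Steps 2 and 3 remain valid if $(\xi,b,\dot b)(0)$ is changed by at most $\delta^2$. Suppose that $k_0<p_2$, and fix a sufficiently small $\delta$. Add an earlier phase of length $T_0$ in which $w$ increases linearly from $0$ to $w(0)$, with $w_r=-\sqrt{1-\delta^4-w^2}$. Start this phase trimmed and head-on. The error $\varepsilon=(\xi-\arccos w,b,\dot b)$ starts at zero and satisfies
\[
\dot\varepsilon=\mathcal A\varepsilon+O\big(\|\varepsilon\|^2+\|\varepsilon\|/r+1/T_0\big)
\]
with constants depending on $\delta$. The constant matrix $\mathcal A$ has the Hurwitz characteristic polynomial $p(s)+p_0$. Choose $T_0$ large and then the initial range large. Both $\varepsilon$ and the evader acceleration are then $O(1/T_0)$. In particular, $\|\varepsilon\|\le\delta^2$ at the end of the phase, and Steps 2 and 3 apply.

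\begin{theorem}\label{th:singular}
Consider the nominal axisymmetric model (\ref{airframe})--(\ref{kin}) under the law (\ref{law}) with $k_0>k_0^*$. For every $A>0$ and $r_m>0$, there are a small $\epsilon>0$, a constant-speed evader in $\mathcal E(A,0,\epsilon)$ and an initial trimmed collision course such that the solution stays in the flight domain and
\[
\sigma(t)\to90^\circ,\qquad |\omega_y(t)|\to\infty
\]
as $t$ increases to a finite time. If $k_0^*<k_0<p_2$, the engagement can start head-on, with zero lead angle, from a sufficiently long range.
\end{theorem}

\begin{remark}
The gap between $k_0^*$ and the linear stability limit can be wide. For $\ell=5$, $k_1=12$ and $k_2=25$, we have $k_0^*=20/3$ and $p_2=30$. As $k_2\to\infty$ with $k_1$ fixed, $p_2\to\infty$ but $k_0^*\to k_1/2$. The case $k_0=k_0^*$ is not decided here.
\end{remark}

\subsection{An IGC Law Without Inversion of $g_0$}
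Steering toward the collision-course heading is a known guidance principle; see, for example, \cite{White}. We combine it with the inner loops (\ref{inner}). Replace (\ref{outer}) by
\begin{equation}\label{newlaw}
x_1^{\#*}=k_0\Lambda^{-1}B^Tv^*,\qquad v^*=\Pi v+\zeta+y^*e,\qquad y^*=\sqrt{1-\|\Pi v+\zeta\|^2}
\end{equation}
Since $\Pi v+\zeta=\Pi v_E$, the unit vector $v^*$ is defined for every slower evader. The law needs no new measurements and no derivatives of virtual controls.

Let $k_0<p_2$, and put $\tilde v=v^*-v=\zeta+(y^*-y)e$. Eq. (\ref{lag}) now holds with $\kappa=k_0$ and
\[
n=BB^Tv^*=\tilde v+\tfrac12\|\tilde v\|^2v
\]
Consider an interval $[0,T]$ in the flight domain on which $\|X\|\le\eta_1$ and $\bar v:=\sup\|\tilde v\|\le\eta$, with $\eta$ small and $\eta_1,r_0$ chosen as in Section \ref{sec:upper}. The proof of (\ref{green}) applies to any $n$ normal to $v$ and does not use the sign of $y$. Hence $\bar W+\bar N+\|X\|\le C\bar v$. The derivation of (\ref{zbound}) acquires an extra forcing term $O(\bar v^2)$, and gives
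\begin{equation}\label{newzeta}
\|\zeta\|\le C(A+\bar v^2)
\end{equation}

Along the LOS, (\ref{green}) gives $\dot y=2G*(y^*-y)+O(\eta\bar v)$. This linear system has the Hurwitz characteristic polynomial $p(s)+p_0$ and unit static gain from $y^*$ to $y$. Since $(y^*)^2=1-\|v_E\|^2+(e^Tv_E)^2$,
\[
|y^*(t)-y^*(t-s)|\le\sqrt{2As}+(A+\eta\bar v)s
\]
For $A\le1$, it follows that $|y-y^*|\le C(\sqrt A+\eta\bar v)$. With (\ref{newzeta}) and small $\eta$, we get $\bar v\le C\sqrt A$, and then $\|\zeta\|\le CA$. Eq. (\ref{inner}) gives $\|u\|\le C(\|X\|+\bar v)$. For small $A$, these bounds close the continuation argument as before.

\begin{theorem}\label{th:new}
Consider the nominal axisymmetric model (\ref{airframe})--(\ref{kin}) under the law (\ref{newlaw}), (\ref{inner}) with $k_0<p_2$. There are $A_0,r_0,C>0$, independent of $\epsilon$, with the following property. Let $A\le A_0$ and $r_m\ge r_0$. For every evader in $\mathcal E(A,A,\epsilon)$ and every initial trimmed collision course, the solution exists as long as it stays in the flight domain, and
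\[
r\|x_0\|\le CA,\qquad \|x_1\|+\|x_2\|+\|u\|\le C\sqrt A
\]
\end{theorem}

\begin{remark}
The threshold and the logarithm are therefore caused by the inversion of $g_0$, and are not limits of the vehicle. Theorem \ref{th:new} also bounds the fin deflections uniformly in $\epsilon$, which Theorem \ref{th:upper} does not claim.
\end{remark}

\section{Conclusions}\label{sec:end}
For the nominal axisymmetric model started on a trimmed collision course, the acute-angle hypothesis of the small-gain IGC design can be replaced by the explicit inequality $k_0<k_0^*$, provided the evader is slower and $D$ is small. The worst case of $r\|x_0\|$, outside a terminal range and away from vertical flight, then has exact order $D=A+A_s\log(2+A_s/\epsilon^2)$. The threshold cannot be raised, since above it arbitrarily gentle maneuvers can make the law singular. An outer loop that steers toward the collision course attains $O(A)$ for small $A$ and all linearly stable gains. Airframe uncertainties, nonzero initial errors, unequal pitch and yaw channels, and the borderline gain $k_0=k_0^*$ remain to be treated.

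\end{document}
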